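# Inexact partial inverses for problems with no solution. Sharp asymptotics under relative errors.

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact method of partial inverses of Burachik, Sagastizábal and Scheimberg is known to produce an unbounded sequence when the problem has no solution. We determine how this sequence behaves, for an arbitrary maximal monotone operator and relative tolerances $\sigma_k\le\bar\sigma<1/\sqrt5$. Let $v$ be the infimal residual of the problem. If the proximal parameters stay between two positive constants, the normalized iterates converge strongly to $-v$, even with a fixed tolerance. When $v$ is attained the rate is $O(1/\sqrt k)$, and in infinite dimension no deterministic method based on the same inexact steps has a better order. For a constant proximal parameter, the residuals themselves converge to $v$ on every problem if and only if $\sum_{j\le k}\sigma_j^2/(k-j+1)\to0$. Finally, for bounded parameters and a problem with no solution, the iterates tend to infinity in finite dimension, and along a set of indices of density one in general. In $\ell^2$ they can return infinitely often to a bounded set, however small the fixed positive tolerance. We apply the convergence results to Spingarn's splitting scheme.

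**Keywords.** maximal monotone operator, partial inverse, hybrid proximal methods, relative error, infeasibility detection, splitting methods.

**AMS Subject Classification:** 47H05, 65K05, 90C25

## 1 Introduction

Let $H$ be a real Hilbert space, $A\subset H$ a closed subspace and $T$ a maximal monotone operator on $H$. We consider the problem

$$\text{find } x\in A,\ y\in A^\perp \text{ with } y\in T(x). \tag{1}$$

Fix a scaling $\eta>0$ and let $S:=(\eta T)_A$ be the partial inverse of Spingarn [21]. Then $(x,y)$ solves (1) exactly when $x+\eta y$ is a zero of $S$.

The method sPIM($\varepsilon$) of [8] approximates proximal steps on $S$. In the variable $z^k=x^k+\eta y^k$ it reads

$$w^k\in S^{\varepsilon_k}(\tilde z^k),\qquad z^{k+1}=z^k-c_kw^k, \tag{2}$$

where $S^\varepsilon$ is the enlargement of $S$, $c_k\ge\bar c>0$, and

$$\|c_kw^k+\tilde z^k-z^k\|^2+2c_k\varepsilon_k\le\sigma_k^2\big(\|c_kw^k\|^2+\|\tilde z^k-z^k\|^2\big). \tag{3}$$

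The main result of [8], Theorem 4.4, has three parts. The iterates converge weakly if (1) is solvable, they converge linearly under a Lipschitz condition, and they are unbounded if (1) has no solution. With the update (2), that theorem needs tolerances below $1/\sqrt5$ rather than below $1$; see Remark 4.2. Our subject is its third part.

For exact steps with constant $c_k$ much more is known. Let $v$ be the element of least norm in the closure of the range of $S$, and put $t_k:=c_0+\dots+c_{k-1}$. Then $z^k/t_k\to-v$ [17]. Moreover $w^k\to v$, and $\|z^k\|\to\infty$ if there is no solution [3]. These facts underlie infeasibility detection in splitting methods [4, 13], and their optimal rates are studied in [16]. By nonexpansiveness they survive summable errors.

Relative errors are different. If $v\ne0$, the right-hand side of (3) does not vanish for a fixed tolerance, so errors of constant size are allowed forever. The complexity theory of relative-error methods [14, 1] assumes that a solution exists. To our knowledge, unboundedness [19, 8] is all that has been proved for these methods without that assumption.

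For $\sigma_k\le\bar\sigma<1/\sqrt5$ we prove the following.

- **Normalized iterates.** The limit $z^k/t_k\to-v$ holds for all problems and all admissible errors if and only if $\sum_{j<k}\sigma_j^2c_j^2=o(t_k^2)$. In particular it holds for a fixed tolerance and bounded $c_k$ (Theorem 4.4). When $v$ is attained, the resulting order $1/\sqrt k$ is optimal among deterministic methods in infinite dimension (Proposition 4.5).
- **Last residual.** For constant $c_k$, the limit $w^k\to v$ holds for all problems and all admissible errors if and only if $\sum_{j\le k}\sigma_j^2/(k-j+1)\to0$ (Theorem 4.7). For nonincreasing tolerances this means $\sigma_k=o(1/\sqrt{\log k})$.
- **Escape to infinity.** Let $c_k$ be bounded and let (1) have no solution. Then $\|z^k\|\to\infty$ along a set of indices of density one, and along the whole sequence if $v\neq0$ or $\dim H<\infty$ (Theorem 4.8). For every fixed positive tolerance there is a problem in $\ell^2$ for which the whole sequence does not tend to infinity (Theorem 4.10).

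The necessity statements are proved with examples in separable infinite-dimensional spaces.

Section 2 introduces $v$, and Section 3 collects what we need about enlargements. Section 4 contains the main results. In Section 5 we specialize them to sums of operators and compare them with earlier work.

## 2 Partial inverse and infimal residual

Write $z=z_A+z_{A^\perp}$ for the orthogonal decomposition of $z$. The operator $S$ is defined by

$$w\in S(z)\iff w_A+z_{A^\perp}\in\eta T(z_A+w_{A^\perp}),$$

and it is maximal monotone [21]. Partial inversion is an involution. Hence every maximal monotone $S$ comes from a problem (1), with $T=\eta^{-1}S_A$, and we may describe examples directly through $S$.

For $(a,b)\in A\times A^\perp$, the vector $\eta a+b$ belongs to the range of $S$ exactly when the perturbed problem

$$\text{find } x\in A,\ y\in A^\perp\text{ with } a+y\in T(x+b) \tag{4}$$

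is solvable. The closure $C$ of this range is convex [5, Chapter 21]. We call its element of least norm, $v$, the *infimal residual*, and we say that $v$ is *attained* if it lies in the range. Thus $\|v\|$ is the distance from (1) to the solvable problems (4). The projection inequality gives

$$\langle w-v,v\rangle\ge0\quad\text{and}\quad\|w-v\|^2\le\|w\|^2-\|v\|^2\qquad\text{for all } w\in C. \tag{5}$$

**Lemma 2.1** *If $v\in S(p)$, then $v\in S(p-tv)$ for all $t\ge0$.*

*Proof.* For $q'\in S(p')$ we have $\langle q'-v,p'-p+tv\rangle\ge t\langle q'-v,v\rangle\ge0$. Maximality gives the claim. □

## 3 Enlargements and perturbed steps

Following [7], $w\in S^\varepsilon(z)$ means that $\langle w-q,z-p\rangle\ge-\varepsilon$ whenever $q\in S(p)$. The next facts are known [7, 9]; we include their short proofs.

**Lemma 3.1** *Let $w\in S^\varepsilon(z)$ and $w'\in S^{\varepsilon'}(z')$.*

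*(i) $w\in C$.*

*(ii) $\langle w-w',z-z'\rangle\ge-2(\varepsilon+\varepsilon')$.*

*(iii) If $w_j\in S^{\varepsilon_j}(z_j)$ with $\{z_j\}$ bounded, $w_j\to0$ and $\varepsilon_j\to0$, then $S$ has a zero.*

*Proof.* For $\lambda>0$, Minty's theorem gives $q\in S(p)$ with $p+\lambda q=z+\lambda w$. Then $\lambda\|w-q\|^2\le\varepsilon$, and (i) follows as $\lambda\to\infty$.

For (ii), let $\bar z,\bar w$ be the midpoints and take $q\in S(p)$ with $p+q=\bar z+\bar w$. Averaging the two defining inequalities gives
$$-\|\bar w-q\|^2+\tfrac14\langle w-w',z-z'\rangle\ge-\tfrac12(\varepsilon+\varepsilon').$$

In (iii), a weak cluster point $\bar z$ satisfies $\langle -q,\bar z-p\rangle\ge0$ whenever $q\in S(p)$. By maximality it is a zero. □

Our counterexamples use the following way of producing elements of an enlargement. We write $N_B$ for the normal cone operator of $B$.

**Lemma 3.2** *Let $M$ be maximal monotone and let $B$ be a closed ball of radius $R$ whose interior meets the domain of $M$. Then $G:=M+N_B$ is maximal monotone. If $\zeta^+:=(I+M)^{-1}(\zeta+g)$ lies in $B$, then $\zeta-\zeta^+\in G^\varepsilon(\zeta^+)$ with $2\varepsilon=4R\|g\|$.*

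*Proof.* Maximality is Rockafellar's sum theorem [5, Corollary 25.5]. We have $\zeta+g-\zeta^+\in G(\zeta^+)$. If $q\in G(p)$, then $p\in B$, so
$$\langle\zeta-\zeta^+-q,\zeta^+-p\rangle\ge-\langle g,\zeta^+-p\rangle\ge-2R\|g\|.\qquad □$$

We call the passage from $\zeta$ to $\zeta^+$ a *push* of *cost* $4R\|g\|$, and a *free step* if $g=0$.

A countable Hilbert direct sum of maximal monotone operators is maximal monotone as soon as its graph is nonempty, because its resolvent acts blockwise. Blockwise enlargement parameters add up, by the definition. Complex spaces are regarded as real ones, and $\mathrm i$ is the imaginary unit.

## 4 The inexact method without solvability

### 4.1 Hybrid proximal steps

Put $d^k:=z^k-\tilde z^k$. It is convenient to use the hybrid proximal extragradient criterion of [19]:

$$\rho_k:=\|z^{k+1}-\tilde z^k\|^2+2c_k\varepsilon_k\le\theta_k^2\|d^k\|^2,\qquad 0\le\theta_k\le\bar\theta<1. \tag{6}$$

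A *run* is an infinite sequence satisfying (2) and (6), with $c_k\ge\bar c>0$. Every run satisfies

$$(1-\bar\theta)\|d^k\|\le c_k\|w^k\|\le2\|d^k\|,\qquad 2c_k\varepsilon_k\le\|d^k\|^2. \tag{7}$$

**Proposition 4.1** *Condition (6) implies (3) with $\sigma_k=\theta_k$. If $\sigma_k\le\bar\sigma<1/\sqrt5$, then (3) implies (6) with $\theta_k=\sqrt5\,\sigma_k$.*

*Proof.* The left-hand side of (3) is $\rho_k$, which proves the first claim. If $c_k\|w^k\|>2\|d^k\|$, then
$$\rho_k\ge(c_k\|w^k\|-\|d^k\|)^2>\tfrac15\big(c_k^2\|w^k\|^2+\|d^k\|^2\big),$$
against (3). So $c_k\|w^k\|\le2\|d^k\|$, and (3) gives $\rho_k\le5\sigma_k^2\|d^k\|^2$. □

Thus our positive results on runs apply to sPIM($\varepsilon$), and our examples are sequences of sPIM($\varepsilon$). This gives the statements of the introduction.

**Remark 4.2** The bound $1/\sqrt5$ is necessary for the update (2). Take $S(z)=\mathrm iz$ on $\mathbb C$, $c_k=1$, $\varepsilon_k=0$ and $\tilde z^k=z^k/(1+\mathrm i/2)$. Then (3) holds with $\sigma_k^2=1/5$, but $|z^{k+1}|=|z^k|$, so the iterates do not approach the zero of $S$.

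Any $\bar\sigma<1$ can be handled by shortening the step, in the spirit of [20]. With $\tau:=(1-\bar\sigma^2)/2$, condition (3) gives $\langle c_kw^k,d^k\rangle-c_k\varepsilon_k\ge\tau(\|c_kw^k\|^2+\|d^k\|^2)$. The update $z^{k+1}=z^k-\tau c_kw^k$ therefore defines a run with parameters $\tau c_k$ and $\theta_k^2=1-2\tau^2$.

The usual analysis compares $z^k$ with a zero of $S$. We compare it instead with an exact proximal sequence.

**Lemma 4.3** *Let $q\in S(p)$. Define $p^0=p$ and $p^{k+1}=p^k-c_kq^k$ with $q^k\in S(p^{k+1})$. Then $\|q^k\|\le\|q\|$, and every sequence satisfying (2) obeys*

$$\|z^{k+1}-p^{k+1}\|^2+\|d^k-c_kq^k\|^2\le\|z^k-p^k\|^2+\rho_k. \tag{8}$$

*Proof.* With $q^{-1}:=q$, monotonicity gives $\langle q^k-q^{k-1},q^k\rangle\le0$, so $\|q^k\|\le\|q^{k-1}\|$.

Drop the index $k$ and set $D:=z^k-p^k$. Since $\tilde z^k-p^{k+1}=D-d+cq^k$, the definition of the enlargement yields $\langle w-q^k,D\rangle\ge\langle w-q^k,d-cq^k\rangle-\varepsilon$. Hence

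$$\begin{aligned}\|D-c(w-q^k)\|^2&\le\|D\|^2-2\langle cw-cq^k,d-cq^k\rangle+\|cw-cq^k\|^2+2c\varepsilon\\&=\|D\|^2+\|cw-d\|^2+2c\varepsilon-\|d-cq^k\|^2.\qquad □\end{aligned}$$

### 4.2 The normalized iterates

Define

$$\bar w^k:=\frac{z^0-z^k}{t_k},\qquad\kappa_j:=\frac{\theta_j}{\sqrt{1-\theta_j^2}},\qquad\Delta_k^2:=\sum_{j<k}\kappa_j^2c_j^2.$$

**Theorem 4.4** *(i) For every run and all $q\in S(p)$,*
$$\|v\|\le\|\bar w^k\|\le\|q\|+\frac{2\|z^0-p\|+\Delta_k\|q\|}{t_k}.$$
*If $\Delta_k/t_k\to0$, then $\bar w^k\to v$ strongly. Equivalently, $x^k/t_k\to-v_A$ and $y^k/t_k\to-v_{A^\perp}/\eta$.*

*(ii) If $v\in S(p)$, then every run satisfies*
$$\|\bar w^k-v\|\le\frac{2\|z^0-p\|+\Delta_k\|v\|}{t_k}.$$

*(iii) For any $\{c_k\}$ and $\{\theta_k\}$ there are an operator on $\ell^2$ and a run, with $\varepsilon_k\equiv0$, $\|v\|=1$ and $v\in S(z^0)$, such that $\|\bar w^k-v\|=\Delta_k/t_k$ for all $k\geq1$.*

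*Proof.* Maximizing over $d$ shows that $\theta_j^2\|d\|^2-\|d-c_jq^j\|^2\le\kappa_j^2c_j^2\|q^j\|^2$. Summing (8) therefore gives

$$\|z^k-p^k\|^2\le\|z^0-p\|^2+\Delta_k^2\|q\|^2. \tag{9}$$

Together with $\|p^k-p\|\le t_k\|q\|$, this proves the upper bound in (i). The vector $\bar w^k$ is a convex combination of the $w^j$, so it lies in $C$ by Lemma 3.1(i). This proves the lower bound. If $\Delta_k/t_k\to0$, then $\limsup\|\bar w^k\|\le\|q\|$ for every $q$ in the range of $S$. Hence $\|\bar w^k\|\to\|v\|$, and (5) gives $\bar w^k\to v$.

In (ii) take $q=v$. By Lemma 2.1, $p^k=p-t_kv$. Thus $t_k(\bar w^k-v)=(z^0-p)+(p^k-z^k)$, and (9) applies.

For (iii), let $u,u_0,u_1,\dots$ be orthonormal, and let $K$ be the closed convex hull of $u$ and the points $u+\kappa_ju_j$. Let $S$ be the subdifferential of the support function of $K$, so that $S(z)$ consists of the maximizers of $\langle\cdot,z\rangle$ on $K$. Then $C=K=S(0)$ and $v=u$. Put

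$$z^0=0,\qquad w^k=u+\kappa_ku_k,\qquad\tilde z^k=z^k-c_k(1+\kappa_k^2)u,\qquad\varepsilon_k=0.$$

We have $\langle u_j,\tilde z^k\rangle\le0$ for all $j$, with equality for $j=k$. So $w^k\in S(\tilde z^k)$. Both sides of (6) equal $c_k^2\kappa_k^2(1+\kappa_k^2)$. Finally, $t_k(\bar w^k-v)=\sum_{j<k}c_j\kappa_ju_j$. □

For bounded $c_k$ and a fixed tolerance, $\Delta_k/t_k=O(1/\sqrt k)$. Exact steps give $O(1/k)$ in (ii). The next result shows that the loss is caused by the error criterion and not by the method. Its proof is a resisting-oracle argument in the style of [15].

**Proposition 4.5** *Let $\dim H=\infty$, $\theta\in(0,1)$ and $\kappa=\theta/\sqrt{1-\theta^2}$. Consider a deterministic procedure that adaptively submits $N\ge1$ pairs $(z,c)$, with $c>0$, and then outputs a vector $\hat v$. For each pair it receives a triple with $w\in S^\varepsilon(\tilde z)$ and $\|cw+\tilde z-z\|^2+2c\varepsilon\le\theta^2\|z-\tilde z\|^2$. There are a maximal monotone $S$ with $0\ne v\in S(0)$, and admissible answers, such that*
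$$\|\hat v-v\|\ge\frac{\kappa\|v\|}{2\sqrt{N+\kappa^2}}.$$

*Proof.* Fix a unit vector $u$. At query $(z^k,c_k)$, $0\le k<N$, choose a unit vector $u_k$ orthogonal to $u,u_0,\dots,u_{k-1}$ and to $z^0,\dots,z^k$. Answer $\varepsilon=0$, $\tilde z=z^k-c_k(1+\kappa^2)u$ and $w=u+\kappa u_j$, where $j\le k$ maximizes $\langle u_j,z^k\rangle$.

This maximum is nonnegative, and later vectors $u_l$ are orthogonal to $z^k$. So the answers are admissible for the subdifferentials of the support functions of both
$$K_1=\operatorname{conv}\{u+\kappa u_j:j<N\}\quad\text{and}\quad K_2=\operatorname{conv}(K_1\cup\{u\}).$$
The corresponding infimal residuals are $u+\frac\kappa N\sum_ju_j$ and $u$. They are $\kappa/\sqrt N$ apart and have norm at most $\sqrt{1+\kappa^2/N}$. One of them is at distance at least $\kappa/(2\sqrt N)$ from $\hat v$. □

On this class, a run with $z^0=0$, $c_k\equiv1$ and $\theta_k\equiv\theta$ has error at most $\kappa\|v\|/\sqrt N$. It is therefore optimal up to the factor $2\sqrt{1+\kappa^2/N}$.

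### 4.3 The last residual

In the example of Theorem 4.4(iii), $\|w^k-v\|=\kappa_k$. So $w^k\to v$ requires vanishing tolerances. To find how fast they must vanish, we measure the effect of each past error on the last residual.

**Proposition 4.6** *Let $c_k\equiv1$ and $q\in S(p)$. Every sequence satisfying (2) obeys*

$$\|w^k\|\le\|q\|+4\Big(\frac{\|z^0-p\|^2}{k+3}+\sum_{j=0}^k\frac{\rho_j}{k-j+2}\Big)^{1/2}. \tag{10}$$

*Proof.* For integers $n\ge L\ge1$ set $f_L(n):=\|z^n-z^{n-L}\|^2/L^2$. Then $\|w^k\|^2=f_1(k+1)$. We relate the time scales $L$ and $2L$, and then bound the solutions of the resulting recursion.

*Step 1: a recursion.* Let $r^j:=z^{j+1}-\tilde z^j$. Expanding the square and using Lemma 3.1(ii),

$$\begin{aligned}\|z^j-z^l\|^2\ge{}&\|z^{j+1}-z^{l+1}\|^2+\|w^j-w^l\|^2\\&+2\langle w^j-w^l,r^j-r^l\rangle-4(\varepsilon_j+\varepsilon_l).\end{aligned}$$

Young's inequality then gives

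$$\|z^{j+1}-z^{l+1}\|^2+\tfrac12\|w^j-w^l\|^2\le\|z^j-z^l\|^2+4(\rho_j+\rho_l). \tag{11}$$

Let $n\ge2L$, and put $a:=z^{n-L}-z^n$, $a':=z^{n-2L}-z^{n-L}$ and $\Sigma:=\sum_{j=n-2L}^{n-1}\rho_j$. We have $a-a'=\sum_{j=n-L}^{n-1}(w^j-w^{j-L})$. Sum (11) over these $j$, with $l=j-L$, and apply the Cauchy–Schwarz inequality:
$$\|a-a'\|^2\le2L\big(\|a'\|^2-\|a\|^2+4\Sigma\big).$$
Inserting this into $2\|a\|^2+2\|a'\|^2=\|a+a'\|^2+\|a-a'\|^2$ and dividing by $2L^2$, we obtain

$$(L+1)f_L(n)\le(L-1)f_L(n-L)+2f_{2L}(n)+\frac4L\Sigma. \tag{12}$$

*Step 2: a kernel.* For integers $s$ define $\varphi_L(s):=0$ if $s\le0$, and
$$\varphi_L(s):=\frac1{2(s+L^2)}\ \text{ if }1\le s\le L,\qquad\varphi_L(s):=\frac1{s+L^2}\ \text{ if }s>L.$$
Let $\psi(s):=(L+1)\varphi_L(s)-(L-1)\varphi_L(s-L)-2\varphi_{2L}(s)$. For $1\le s\le L$,
$$\psi(s)\ge\frac1{2L}-\frac1{4L^2}\ge\frac1{4L}.$$
For $L<s\le2L$,
$$\psi(s)\ge\frac{L+1}{L(L+2)}-\frac{L-1}{2L^2}-\frac1{4L^2}=\frac1L\Big(\frac12-\frac1{L+2}+\frac1{4L}\Big)\ge\frac1{4L}.$$
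For $s>2L$, put $X:=s+L^2$. Then $X+3L^2\le4(X-L)$, so
$$\psi(s)=\frac{6L^2}{X(X+3L^2)}-\frac{L(L-1)}{X(X-L)}\ge0.$$
Set $\rho_{-1}:=\|z^0-p\|^2$ and $B_L(n):=\sum_{j\ge-1}\varphi_L(n-j)\rho_j$. The three estimates show that, for $n\ge2L$,

$$(L+1)B_L(n)\ge(L-1)B_L(n-L)+2B_{2L}(n)+\frac1{4L}\Sigma. \tag{13}$$

*Step 3: induction.* Fix $\delta>0$. We claim that for all $n\ge L\ge1$,

$$f_L(n)\le(1+\delta)\|q\|^2+16(1+1/\delta)B_L(n). \tag{14}$$

Suppose first that $n<2L$. Lemma 4.3 gives
$$\|z^n-z^{n-L}\|\le L\|q\|+2\Big(\sum_{j=-1}^{n-1}\rho_j\Big)^{1/2}.$$
Since $\varphi_L\ge1/(4L^2)$ on $\{1,\dots,2L\}$, it follows that $\sqrt{f_L(n)}\le\|q\|+4\sqrt{B_L(n)}$. This implies (14).

For $n\ge2L$, inequality (14) follows from (12) and (13) by induction on $n-L$, because both terms $f$ on the right of (12) have a smaller value of this difference.

Take $L=1$ and $n=k+1$, use $\varphi_1(s)\le1/(s+1)$, and minimize over $\delta$. This gives (10). □

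**Theorem 4.7** *Let $c_k\equiv c$, and let tolerances $\theta_k\le\bar\theta<1$ be given. The following are equivalent.*

*(a) For every problem (1) in every Hilbert space, every run satisfies $w^k\to v$ strongly.*

*(b) $\Lambda_k:=\displaystyle\sum_{j=0}^k\frac{\theta_j^2}{k-j+1}\to0$.*

*For nonincreasing tolerances, (b) is equivalent to $\theta_k^2\log k\to0$.*

*Proof.* Replacing $S$ by $cS$, we may assume $c=1$.

Suppose (b). By (6), (7) and (10), for all $q\in S(p)$,
$$\|w^k\|\le\|q\|+\frac{4\|z^0-p\|}{\sqrt{k+3}}+\frac{4\sqrt{\Lambda_k}}{1-\bar\theta}\max_{j\le k}\|w^j\|.$$
The coefficient of the maximum is eventually below $1/2$, so $\{w^k\}$ is bounded. It follows that $\limsup\|w^k\|\le\|q\|$, and then that $\limsup\|w^k\|\le\|v\|$. Since $w^k\in C$, (5) gives (a).

Suppose that (b) fails. Each fixed term of $\Lambda_k$ tends to zero. So there are $\gamma>0$ and indices $-1=N_0<N_1<\cdots$ such that
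$$\sum_{N_{m-1}<j\le N_m}\frac{\theta_j^2}{N_m-j+1}\ge\gamma\qquad(m\ge1).$$
Split these indices into the sets
$$I_{m,l}:=\{j\in(N_{m-1},N_m]:2^l\le N_m-j+1<2^{l+1}\},\qquad l\ge0,$$
and put $R_{m,l}^2:=\sum_{j\in I_{m,l}}\theta_j^2$.

For each $(m,l)$ with $R=R_{m,l}>0$, take a copy of $\mathbb C$ with the operator $\mathrm i\omega I+N_B$. Here $\omega=2^{-l/2}$, and $B$ is the disc of radius $R$ about $0$. Let $S$ be the direct sum of these operators and of the constant operator $1$ on $\mathbb R$. Then $v=(1,0,0,\dots)$.

Start at $z^0=0$ and use $\tilde z^k=z^{k+1}$. At step $j\in I_{m,l}$, push block $(m,l)$, if it is present, with $|g|=\theta_j^2/(4R)$ in the direction of its current state. Any direction will do if that state is $0$. All other steps are free. The pushes on a block have total length $R/4$, so the block stays in its disc. Step $j$ costs $\theta_j^2$, and $\|d^j\|=\|w^j\|\ge1$. Thus (6) holds.

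Each step multiplies the modulus of the pushed state by $(1+\omega^2)^{-1/2}$. Fewer than $2^{l+1}$ such factors act on each push up to step $N_m$. Hence block $(m,l)$ of $z^{N_m+1}$ has modulus at least $R/(4e)$.

The same block of $w^{N_m}$ has $\omega$ times this modulus. For $l\ge1$ this holds because the step is free. For $l=0$ it holds because $\omega=1$ and the previous state is $0$. Therefore
$$\|w^{N_m}-v\|^2\ge\frac1{16e^2}\sum_l2^{-l}R_{m,l}^2\ge\frac\gamma{16e^2},$$
and (a) fails.

Finally, nonincreasing tolerances satisfy $\Lambda_k\ge\theta_k^2\log(k+1)$. Conversely, for $k\geq1$,
$$\Lambda_k\le\frac2k\sum_{j\le k/2}\theta_j^2+(1+\log(k+1))\max_{k/2<j\le k}\theta_j^2,$$
which tends to zero if $\theta_k^2\log k\to0$. □

### 4.4 Escape to infinity

**Theorem 4.8** *Consider a run with $\bar c\le c_k\le\hat c$.*

*(i) For all $q\in S(p)$,*
$$\Big(\frac1k\sum_{j<k}\|d^j\|^2\Big)^{1/2}\le\frac1{1-\bar\theta}\Big(\hat c\,\|q\|+\frac{\|z^0-p\|}{\sqrt k}\Big).$$
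*In particular, if $v=0$, the Cesàro means of $\|w^j\|^2+\varepsilon_j$ tend to zero, whether or not (1) is solvable.*

*(ii) If (1) has no solution, then for each bounded set $D$ the set $\{k:z^k\in D\}$ has density zero. Equivalently, $\|z^k\|\to\infty$ along a set of density one.*

*(iii) If (1) has no solution, then $\|z^k\|\to\infty$ in each of the following cases: $v\ne0$; $\dim H<\infty$; $c_k$ is constant and $\Lambda_k\to0$.*

*Proof.* Let $E^2:=\sum_{j<k}\|d^j\|^2$. Summing (8) gives
$$\sum_{j<k}\|d^j-c_jq^j\|^2\le\|z^0-p\|^2+\bar\theta^2E^2.$$
By the triangle inequality, $E\le\hat c\sqrt k\,\|q\|+\|z^0-p\|+\bar\theta E$. This is the bound in (i). If $v=0$, then $\|q\|$ can be taken arbitrarily small, and (7) completes the proof of (i).

If $v\ne0$, then $\|z^k-z^0\|\ge t_k\|v\|$ by Theorem 4.4(i), which settles (ii) and (iii). So assume that $v=0$ and that $S$ has no zero.

By (7) and Lemma 3.1(iii), each bounded set $D$ admits $\delta>0$ such that $z^k\in D$ implies $\|d^k\|\ge\delta$. With (i), this proves (ii). If $c_k$ is constant and $\Lambda_k\to0$, then $d^k\to0$ by Theorem 4.7 and (7). Hence $z^k\in D$ for only finitely many $k$.

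Finally, let $\dim H<\infty$. By (i), $d^k\to0$ along a subsequence. Along it $w^k\to0$, $\varepsilon_k\to0$ and $\|\tilde z^k\|\to\infty$. We may assume that $\tilde z^k/\|\tilde z^k\|\to-u$ along this subsequence, where $\|u\|=1$.

Divide $\langle w^k-q,\tilde z^k-p\rangle\ge-\varepsilon_k$ by $\|\tilde z^k\|$ and pass to the limit. This gives $\langle q,u\rangle\ge0$ on the range of $S$, hence on $C$. So the whole sequence $\langle u,z^k\rangle$ is nonincreasing. It tends to $-\infty$ along the subsequence, and therefore it tends to $-\infty$. □

It remains to decide whether $\|z^k\|\to\infty$ when $v=0$, the tolerance is fixed and $\dim H=\infty$. The answer is negative. We need a block that stores errors, keeps a large residual for a prescribed time, and then almost disappears.

**Lemma 4.9** *For each $\delta\in(0,1/2)$ there is $n_0$ with the following property. For all $n\ge n_0$ and $\beta>0$ there are an operator $G=M+N_B$ as in Lemma 3.2, with $0\in G(0)$, and a sequence $\zeta^0=0,\zeta^1,\dots$ such that:*

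*(i) steps $0,\dots,n-1$ are pushes of cost at most $\beta$, and all later steps are free;*

*(ii) $\|\zeta^k-\zeta^{k+1}\|^2\ge\beta/64$ for $n\le k\le(2-\delta)n$;*

*(iii) $\|\zeta^{2n}\|^2\le\beta$, and $\zeta^k\to0$.*

*Proof.* On $\ell^2(\mathbb N;\mathbb C)$ let $(Vf)(x)=f(x+1)$. Put $\phi=n^{-1/2}$ and $P=\frac12(I+e^{\mathrm i\phi}V)$. This operator is firmly nonexpansive, so it is the resolvent of a maximal monotone $M$ with $0\in M(0)$.

Let $Y$ be the set of integers in $[(1-\delta/2)n,(1-\delta/4)n]$, and let $f=|Y|^{-1/2}\mathbf 1_Y$. If $X_k$ is a binomial variable with parameters $(k,1/2)$, then
$$(P^kf)(x)=\mathbb E\big[e^{\mathrm i\phi X_k}f(x+X_k)\big],\qquad\|P^kf\|\le\mathbb P\big(X_k\le(1-\delta/4)n\big).$$
Thus $P^kf\to0$, and $\|P^{2n}f\|\le e^{-\delta^2n/16}$ by Hoeffding's inequality.

Let $K=\lfloor(2-\delta)n\rfloor$ and $\mu=(1+e^{\mathrm i\phi})/2$. Consider the integers $x$ for which $x+K/2$ lies in the middle half of the interval defining $Y$. They are nonnegative, and there are $(\frac12+o(1))|Y|$ of them as $n\to\infty$. For these $x$, Hoeffding's inequality shows that $|Y|^{1/2}(P^Kf-P^{K+1}f)(x)$ differs from $\mu^K(1-\mu)$ by an exponentially small amount, uniformly in $x$. Since $|\mu|=\cos(\phi/2)$ and $|1-\mu|=\sin(\phi/2)$,
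$$\liminf_{n\to\infty}n\|P^Kf-P^{K+1}f\|^2\ge\tfrac18e^{-1/2}>\tfrac1{16}.$$
As $P$ is nonexpansive, for large $n$ we get $\|P^kf-P^{k+1}f\|^2\ge1/(16n)$ for all $k\le K$.

Let $B$ be the ball about $0$ of radius $R=\sqrt{n\beta}/2$, and set $\zeta^k=R\min\{k/n,1\}P^kf$. For $k<n$, step $k$ is a push with $g=(R/n)P^kf$, of cost at most $4R^2/n=\beta$. Later steps are free. Item (ii) holds because $R^2/(16n)=\beta/64$. Item (iii) holds once $ne^{-\delta^2n/8}\le4$. □

**Theorem 4.10** *For every $\theta\in(0,1)$ there are a problem (1) in $\ell^2$ with no solution, and a run with $c_k\equiv1$ and $\theta_k\equiv\theta$, such that $\liminf\|z^k\|<\infty$.*

*Proof.* The operator will be a direct sum of slow rotations and of blocks from Lemma 4.9. Rotation $m$ completes one turn at a time $N_m$. Shortly before that time, a cascade of blocks amplifies its small residual. The errors that this permits are used to bring all earlier rotations back to the origin.

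We take $z^0=0$ and $\tilde z^k=z^{k+1}$, and all steps not described below are free. Condition (6) then says that the total cost of step $k$ is at most $\theta^2\|w^k\|^2$.

Fix an integer $J\ge2048/\theta^2$. Take $n_0$ from Lemma 4.9 for $\delta=4^{-J}$, and an integer $h_0\ge0$ with $2^{Jh_0}\ge n_0$. We choose integers $\max\{10,h_0\}\le h_1<h_2<\cdots$ successively, each sufficiently large in terms of the previous ones. Put
$$N_m=2^{J(h_m+1)+1},\qquad b_m^2=8^{-h_m},\qquad\omega_m=\tan(2\pi/N_m),\qquad a_m=b_m/\omega_m.$$
Note that $2\pi/N_m\le\omega_m\le8/N_m$ and $N_m\ge2N_{m-1}$.

*Rotations.* Rotation $m$ is the operator $\zeta\mapsto\mathrm i\omega_m(\zeta-a_m)+N_B(\zeta)$ on $\mathbb C$, where $B$ is the disc of radius $7a_m$ about $a_m$. Its only zero is $a_m$. It takes free steps up to time $N_m$, so
$$\zeta^k-a_m=-a_m\cos^k(2\pi/N_m)\,e^{-2\pi\mathrm ik/N_m}\qquad(k\le N_m).$$
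We have $\cos^{N_m}(2\pi/N_m)\ge1-2\pi^2/N_m\ge1/2$. Hence each of these steps has length between $b_m/2$ and $b_m$, and $|\zeta^{N_m}|\le\pi b_m$.

*Cascades.* Fix $m$. Call $\{k:2^l<N_m-k\le2^{l+1}\}$ the *window* $l$, and say that $l$ belongs to *group* $\lfloor l/J\rfloor$. For $h_0\le h\le h_m$ let
$$\beta_h:=\min\Big\{2^{-h},\ \frac{\theta^2}8\,16^{\,h_m-h}\,b_m^2\Big\}.$$
For each $l$ in a group $h\in[h_0,h_m]$, add a block from Lemma 4.9 with $n=2^l$ and $\beta=\beta_h$. It rests at $0$ until time $N_m-2^{l+1}$ and then follows the sequence of the lemma. It is pushed exactly during window $l$, and its local time $2n$ is $N_m$. All these windows lie in $[N_m/2,N_m)$, so different cascades are pushed at different times.

We claim that

$$\theta^2\|w^k\|^2\ge2\beta_h\quad\text{in every window of group }h\in[h_0,h_m]. \tag{15}$$

For $h=h_m$, rotation $m$ gives $\|w^k\|^2\ge b_m^2/4$, which suffices. For $h<h_m$, Lemma 4.9(ii) applies throughout the window to all $J$ blocks of group $h+1$, because $\delta=2^{-2J}$. Since $\beta_h\le16\beta_{h+1}$,
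$$\theta^2\|w^k\|^2\ge\theta^2J\beta_{h+1}/64\ge2\beta_h.$$
This proves (15). The cascade itself spends at most $\beta_h$ per step, so a further $\beta_h$ is available.

*Resetting earlier rotations.* Let $j<m$ and $n=N_j^2/64$, so that $1/2\le\omega_j^2n\le1$. The window of length $n$ belongs to group $h=2h_j+1$, and different $j$ give different windows. If $h_m$ is large enough, then $h\le h_m$ and $\beta_h=2^{-h}$ for all $j<m$.

Write $\xi^k=\zeta^k-a_j$ for the centered state of rotation $j$, and let $\mu=(1+\mathrm i\omega_j)^{-1}$. By induction on $m$, $|\xi^k|\le a_j$ at the start $k=N_m-2n$ of this window. During the window apply the pushes
$$g_k=\frac{\chi\,\mu^{k-N_m}}n,\qquad\chi:=-a_j-\mu^{2n}\xi^{N_m-2n}.$$
Since $\xi^{k+1}=\mu(\xi^k+g_k)$, we obtain $\xi^{N_m}=-a_j$, that is, $\zeta^{N_m}=0$. Later free steps keep $|\xi^k|\le a_j$, which continues the induction.

We have $|\chi|\le2a_j$ and $|\mu|^{-2n}\le e$, so $|g_k|\le6a_j/n$. The state therefore stays in its disc. Each push costs at most
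$$168\,a_j^2/n\le336\,b_j^2\le2^{-2h_j-1}=\beta_h,$$
where we used $h_j\ge10$. By (15), condition (6) holds at every step.

*Conclusion.* Let $S$ be the direct sum of all rotations and cascade blocks. Its graph is nonempty because $\sum b_m^2<\infty$, so it is maximal monotone. It has no zero because $a_m\to\infty$.

Choose $h_m$ so large that, in addition, $N_{m-1}b_m\le2^{-m}$ and the earlier cascades have total norm at most $1$ at time $N_m$. The latter is possible by Lemma 4.9(iii). At time $N_m$ the blocks are then as follows.

- Earlier rotations and later cascades are at $0$.
- Rotation $m$ has modulus at most $\pi$, and each rotation $m'>m$ has modulus at most $N_mb_{m'}\le2^{-m'}$.
- Cascade $m$ has squared norm at most $J\sum_h2^{-h}\le2J$, and the earlier cascades have total norm at most $1$.

Hence $\{z^{N_m}\}$ is bounded. □

## 5 Consequences for a splitting method

### 5.1 The algorithm

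Let $T_1,\dots,T_n$ be maximal monotone on $H$, and consider the inclusion $0\in T_1(x)+\dots+T_n(x)$. This is problem (1) in $H^n$, for the product operator and the diagonal subspace.

The method split-sPIM($\varepsilon$) of [8] keeps $x^k$ and multipliers $y_i^k$ with $\sum_iy_i^k=0$. For each $i$ separately it finds $\tilde y_i^k\in T_i^{\varepsilon_{i,k}}(\tilde x_i^k)$ such that
$$\|\tilde x_i^k+\tilde y_i^k-x^k-y_i^k\|^2+2\varepsilon_{i,k}\le\sigma_k^2\big(\|\tilde y_i^k-y_i^k\|^2+\|\tilde x_i^k-x^k\|^2\big).$$
It then sets
$$x^{k+1}=x^k-\frac1n\sum_j\tilde y_j^k,\qquad y_i^{k+1}=y_i^k-\tilde x_i^k+\frac1n\sum_j\tilde x_j^k.$$
By [8, Propositions 4.3 and 5.1], this is an instance of (2)–(3) with $\eta=1$ and $c_k\equiv1$.

The perturbed problem (4) becomes $na\in\sum_iT_i(x+b_i)$, where $\sum_ib_i=0$. Let $(a^\star,b^\star)$ minimize $n\|a\|^2+\sum_i\|b_i\|^2$ over the closure of the set of solvable perturbations. Proposition 4.1 and Theorems 4.4 and 4.7 give the following.

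**Corollary 5.1** *Let $\sigma_k\le\bar\sigma<1/\sqrt5$. Then $x^k/k\to-a^\star$ and $y_i^k/k\to-b_i^\star$ strongly. The rate is $O(1/\sqrt k)$ if the perturbation $(a^\star,b^\star)$ is solvable. If $\sum_{j\le k}\sigma_j^2/(k-j+1)\to0$, then also $x^k-x^{k+1}\to a^\star$ and $y_i^k-y_i^{k+1}\to b_i^\star$.* □

### 5.2 Convex feasibility

Take $T_i=N_{C_i}$ for nonempty closed convex sets $C_i$. If $(a,b)$ is solvable, then so is $(0,b)$. Hence $a^\star=0$, and
$$\frac1{k^2}\sum_i\|y_i^k\|^2\ \longrightarrow\ \sum_i\|b_i^\star\|^2=\inf_{x\in H}\sum_i\operatorname{dist}(x,C_i)^2.$$
With any fixed tolerance below $1/\sqrt5$, the multipliers thus recover the least-squares gap between the sets, even when the infimum is not attained.

### 5.3 Comparison with other results

For $\theta_k\equiv0$ and constant $c_k$, Theorems 4.4, 4.7 and 4.8 recover the conclusions of [17, 3] for resolvents, and Theorem 4.4(ii) gives the order $1/k$ of [16]. For $q=0$, Theorem 4.8(i) gives the pointwise order $1/\sqrt k$ of [14, 1]. It extends that estimate from zeros to arbitrary points of the graph.

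Diverging proximal sequences for convex functions without minimizers are analyzed in [2]. That setting does not cover ours, since a partial inverse of a subdifferential is in general not a subdifferential. For exact Douglas–Rachford steps on convex problems, [6] proves convergence of the shadow sequence to a generalized solution under additional assumptions. We make no such claim for the primal iterates of sPIM($\varepsilon$). Nor do we treat the last residual for variable $c_k$.

Several of our tools have earlier counterparts. Comparison with an exact trajectory is standard for monotone evolution equations [18]; what matters in (8) is that the errors accumulate through their squares. Logarithmic losses like that in Theorem 4.7 occur for the last iterate of subgradient methods [11], where the proofs use function values. The linear functional in the proof of Theorem 4.8 is in the spirit of [12].

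The rotations with remote centers in Theorem 4.10 come from Edelstein's fixed-point-free isometry [10]. Exact proximal steps destroy the recurrence of that example [3]. The cascades show that an arbitrarily small fixed relative error can produce recurrence again.
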